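# Reluctant to Move: The Price of Inertia in Deliberative Coalition Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the deliberation model of Elkind, Grossi, Shapiro and Talmon, members of two coalitions compromise whenever this gives them a larger coalition. If the proposal space is $\mathbb R^d$, the process always finds a most-approved alternative to the status quo. We ask what happens if agents only move when their coalition grows by a factor exceeding $\alpha\ge1$. For every $d\ge3$, we show that the worst-case ratio between the maximum approval and the size of the largest final coalition is exactly
$$\frac{\alpha(1+\alpha-\alpha^2)}{(2-\alpha)(4-3\alpha)}$$
if $\alpha<4/3$, and is infinite otherwise. Inertia also makes deliberation short: for fixed $1<\alpha<2$ and $d\ge 3$, the longest deliberation among $n$ agents has $n^{q(\alpha)+o(1)}$ steps, for an explicit exponent $q(\alpha)$. Finally, for compromises among up to $\ell$ coalitions, we find in every dimension the exact value of $\alpha$ at which the ratio becomes infinite.

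## 1 Introduction

A community that wants to replace the status quo must first find a proposal that many of its members can support. Elkind et al. (2020) model this search as coalition formation in a metric space. Each coalition backs a proposal that its members prefer to the status quo. In a *compromise*, members of two coalitions regroup behind a new proposal, provided that the new coalition is larger than both old ones. The central result of that paper is that in $\mathbb R^d$, for every $d$, compromises can only stop once some coalition contains all approvers of a most-approved proposal.

This guarantee asks a lot of the agents. Its proof relies on moves in which the largest coalition replaces its proposal in order to gain as little as one member. A coalition of ten thousand people is unlikely to rewrite its platform for so small a reward. Small gains also make deliberation slow: Elkind et al. (2022) use them to construct deliberations of length $\Omega(2^{\sqrt n/2})$ among $n$ agents.

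We therefore consider agents with *inertia* $\alpha\ge1$, who take part in a compromise only if the new coalition is more than $\alpha$ times as large as their current one. Such agents may stop before they succeed. The *price of inertia* is the worst-case ratio between the number of approvers of a most-approved proposal and the size of the largest coalition at termination.

It is not obvious that this ratio is bounded for any $\alpha>1$. The approvers of a popular proposal could be spread over many coalitions, no two of which gain enough from a deal. One might also expect the ratio to grow with the dimension.

**Paper contribution.** We answer three questions about Euclidean deliberation spaces, in which every point of $\mathbb R^d$ is a feasible proposal.

1. *How much support is lost?* For two-way compromises and $d\ge3$ we compute the price of inertia exactly (Theorem 1). It does not depend on $d$, equals $1+4\varepsilon+O(\varepsilon^2)$ for $\alpha=1+\varepsilon$, and is infinite precisely when $\alpha\ge4/3$. The case $\alpha=1$ is the theorem of Elkind et al. (2020).

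2. *How much time is saved?* For fixed $1<\alpha<2$, every sequence of two-way compromises has length at most $n^{q(\alpha)+o(1)}$, where $q(\alpha)$ is the largest root of $\alpha^q+2(1-\alpha/2)^q=2$. This bound holds in every deliberation space, Euclidean or not, and is attained in $\mathbb R^3$ (Theorem 2).

3. *Do larger negotiations help?* If up to $\ell$ coalitions may compromise at once, the price is finite precisely when $\alpha$ is below a critical value. This value is $\ell$ on the line, $(\ell+1)/2$ in the plane, and $\ell^2/(2\ell-1)$ in every higher dimension (Theorem 3).

Thus a small fixed inertia makes every two-way Euclidean deliberation both polynomially long and nearly successful, whatever the order of moves. Table 1 summarizes the two-way case.

| Inertia | Price | Longest deliberation |
|---|---|---|
| $\alpha=1$ | $1$ (Elkind et al., 2020) | superpolynomial if $d$ grows with $n$ (Elkind et al., 2022) |
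| $1<\alpha<\frac43$ | $\frac{\alpha(1+\alpha-\alpha^2)}{(2-\alpha)(4-3\alpha)}$ (Th. 1) | $n^{q(\alpha)+o(1)}$ with $q(\alpha)>2$ (Th. 2) |
| $\frac43\le\alpha<2$ | $\infty$ (Th. 1) | $n^{q(\alpha)+o(1)}$ with $q(\alpha)\le2$ (Th. 2) |

*Table 1: Two-way compromises in $\mathbb R^d$, $d\ge3$.*

**Structure of the paper.** Section 2 reviews related work and Section 3 sets up the model. Section 4 determines the price of inertia for two-way compromises, and Section 5 their worst-case length. Section 6 treats multi-party compromises, with one construction deferred to Appendix A. Section 7 lists open questions.

## 2 Related Work

**Deliberative coalition formation.** Apart from the parameter $\alpha$, our model is that of Elkind et al. (2020). Their proof for Euclidean spaces shows that if a largest coalition cannot recruit anyone, then the other agents lie on the opposite side of the status quo, where their coalitions can merge. Our Lemma 2 is a quantitative form of this idea. Our potential function in Section 5 generalizes their sum of squared coalition sizes.

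Elkind et al. (2022) prove hardness results for the model, show that hypercubes may require compromises among exponentially many coalitions, and give the lower bound on length quoted above. That bound repeatedly splits coalitions of equal size and limits the growth of a potential. We adapt this strategy in Lemma 7. Briman et al. (2025) study automatically generated compromise proposals. To our knowledge, the effect of a minimum required gain on success and length has not been analyzed in this model.

Another line of work bounds the metric distortion of deliberation in small groups (Fain et al., 2017; Goel et al., 2025). There the objective is total distance rather than approval.

**Approximate stability.** Requiring deviations to yield a multiplicative gain is a standard device. It gives fast convergence in local search (Orlin et al., 2004) and in certain congestion games (Chien and Sinclair, 2011), and it models switching costs in matching (Anshelevich et al., 2013). In hedonic games, Fanelli et al. (2021) and Demeulemeester and Peters (2024) study relaxations of the core that restrict the gain or the size of a blocking coalition. We borrow the device, but these results do not apply here. Our deviations are limited by the number of coalitions involved and by the geometry of proposals.

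## 3 Formal Model

A *deliberation space* consists of a metric space with metric $\rho$, a set of proposals in it, a status quo $r$, and a set $V$ of $n$ agents. Agents are identified with their locations, which may coincide. Agent $v$ *approves* proposal $p$ if $\rho(v,p)<\rho(v,r)$. Agents who approve nothing never move, so we assume that there are none. We write $C^p$ for the set of approvers of $p$ in $C\subseteq V$, and $m^*=\max_p|V^p|$.

A *coalition* is a pair $(C,p)$ with $\emptyset\ne C=C^p$; we often identify it with $C$. A *coalition structure* is a set of coalitions that partition $V$. We list its coalitions as $C_1,C_2,\dots$, with sizes $c_1\ge c_2\ge\cdots$, and continue the list with empty sets. The structure is *successful* if $c_1=m^*$.

**Definition 1 ($(\alpha,\ell)$-Compromise).** Let $\alpha\ge1$ and let $\ell\ge2$ be an integer. In an *$(\alpha,\ell)$-compromise*, at most $\ell$ coalitions $(C_j,p_j)$, $j\in J$, choose a proposal $p$ such that
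$$\Big|\bigcup_{j\in J}C_j^p\Big|>\alpha\max_{j\in J}|C_j|.$$
They are replaced by $(\bigcup_{j\in J}C_j^p,\,p)$ and by those pairs $(C_j\setminus C_j^p,\,p_j)$ whose agent sets are non-empty.

A structure is *$(\alpha,\ell)$-terminal* if it admits no such transition. A *deliberation* is a maximal sequence of transitions, starting from any structure. For $\alpha=1$ we obtain the compromises of Elkind et al. (2020, 2022). Each transition increases $(c_1,c_2,\dots)$ lexicographically, so deliberations are finite. Throughout, we write $\varepsilon=\alpha-1$.

A deliberation space is *Euclidean* if the agents lie in $\mathbb R^d$, the set of proposals is $\mathbb R^d$, and $\rho$ is the Euclidean metric. We then take $r=0$.

**Definition 2 (Price of Inertia).** The *price of inertia* $\mathrm{PoI}_d(\alpha,\ell)$ is the supremum of $m^*/c_1$ over all $(\alpha,\ell)$-terminal structures in $d$-dimensional Euclidean deliberation spaces.

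The price is non-decreasing in $\alpha$, since raising $\alpha$ only removes transitions.

**Example 1.** Let $\alpha=1.1$, and place $111$ agents at the point $1\in\mathbb R$, in coalitions of sizes $100$, $10$ and $1$. No two coalitions can exceed the size of the larger one by more than $10\%$. The structure is therefore $(\alpha,2)$-terminal, with $m^*/c_1=1.11$.

In Euclidean spaces it is convenient to work with directions instead of proposals. For $C\subseteq V$ and $y\in\mathbb R^d$, let
$$g_C(y)=|\{v\in C:\langle v,y\rangle>0\}|,$$
and write $g_j$ for $g_{C_j}$. Call $y$ *generic* if it is orthogonal to no agent. For generic $y$ we have $g_C(y)+g_C(-y)=|C|$.

**Lemma 1.** *In a Euclidean deliberation space the following hold.*

*(a) For each $y\neq0$, some proposal is approved by exactly the agents $v$ with $\langle v,y\rangle>0$.*

*(b) The members of $C$ approve a common proposal if and only if $g_C(y)=|C|$ for some $y$. This $y$ can be chosen generic.*

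*(c) $m^*=\max_y g_V(y)\ge n/2$.*

*(d) A structure is $(\alpha,\ell)$-terminal if and only if*
$$\sum_{j\in J}g_j(y)\le\alpha\max_{j\in J}c_j\qquad\text{for all }y\in\mathbb R^d\text{ and all }J\text{ with }1\le|J|\le\ell.\tag{1}$$

*Proof.* Agent $v$ approves $p$ if and only if $2\langle v,p\rangle>\|p\|^2$. Hence the proposal $\delta y$, for small $\delta>0$, satisfies (a). The same condition gives $|C^p|\le g_C(p)$ for all $p$. So $\max_p|C^p|=\max_yg_C(y)$ for every set $C$, which yields (d), the equivalence in (b), and the equality in (c).

No agent is located at $0$, so generic directions are dense, and a small perturbation of $y$ preserves positive inner products. This completes (b). Finally, for generic $y$, one of $g_V(y)$ and $g_V(-y)$ is at least $n/2$. ∎

By Lemma 1, embedding $\mathbb R^d$ in $\mathbb R^{d+1}$ preserves $m^*$ and terminality. The price is thus non-decreasing in $d$ as well.

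## 4 Two-Way Compromises

We first show that coalition sizes in a terminal structure obey a recursive inequality. We then construct structures in $\mathbb R^3$ that meet this inequality exactly, for arbitrarily many coalitions.

### 4.1 Coalition Sizes Decay

We state the first lemma for general $\ell$, as we will need it again in Section 6.

**Lemma 2.** *Every $(\alpha,\ell)$-terminal structure in a Euclidean deliberation space satisfies, for all $i\ge1$,*
$$c_{i+1}+\dots+c_{i+\ell}\le\alpha c_{i+1}+\frac{\ell}{\ell-1}\,\varepsilon c_i.$$
*In particular, if $\ell=2$ then $c_{i+2}\le\varepsilon c_{i+1}+2\varepsilon c_i$.*

*Proof.* Let $J=\{i+1,\dots,i+\ell\}$, and choose a generic $u$ with $g_i(u)=c_i$. For each $k\in J$, applying (1) to $u$ and the set $\{i\}\cup (J\setminus\{k\})$ gives $\sum_{j\in J\setminus\{k\}}g_j(u)\le\varepsilon c_i$. Summing over $k$, we get
$$\sum_{j\in J}g_j(u)\le\frac{\ell}{\ell-1}\,\varepsilon c_i.$$
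Applying (1) to $-u$ and $J$ gives $\sum_{j\in J}g_j(-u)\le\alpha c_{i+1}$. Since $u$ is generic, the claim is the sum of these two inequalities. ∎

For $0\le\varepsilon<1/3$, define
$$\gamma_1=\gamma_2=1,\qquad\gamma_{i+2}=\varepsilon\gamma_{i+1}+2\varepsilon\gamma_i,$$
and put $\sigma_k=\gamma_{2k-1}$ and $\tau_k=\gamma_{2k}$. Then
$$\sigma_{k+1}=\varepsilon\tau_k+2\varepsilon\sigma_k,\qquad\tau_{k+1}=\varepsilon\sigma_{k+1}+2\varepsilon\tau_k.\tag{2}$$

**Lemma 3.** *Let $0\le\varepsilon<1/3$. Then*

*(a) $\sigma_1\ge\tau_1\ge\sigma_2\ge\tau_2\ge\cdots$;*

*(b) $2\sigma_{k+1}\le\tau_k+\tau_{k+1}$ for all $k\ge1$;*

*(c) $\displaystyle\sum_{k\ge1}\sigma_k=\frac{1-\varepsilon-\varepsilon^2}{(1-\varepsilon)(1-3\varepsilon)}$.*

*Proof.* The differences $\Delta_i=\gamma_i-\gamma_{i+1}$ satisfy the same recurrence as $\gamma_i$, with $\Delta_1=0$ and $\Delta_2=1-3\varepsilon$. They are therefore non-negative, which proves (a).

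Part (b) says that $\Delta_{2k+1}\le\Delta_{2k}$. Suppose that $3\varepsilon\Delta_{2k-1}\le\Delta_{2k}$, as is the case for $k=1$. Then
$$\Delta_{2k+1}=\varepsilon\Delta_{2k}+2\varepsilon\Delta_{2k-1}\le(\varepsilon+\tfrac23)\Delta_{2k}\le\Delta_{2k}.$$
Consequently $\Delta_{2k+2}=\varepsilon\Delta_{2k+1}+2\varepsilon\Delta_{2k}\ge3\varepsilon\Delta_{2k+1}$, and (b) follows by induction.

By (a) we have $\gamma_{i+2}\le3\varepsilon\gamma_i$, so $S=\sum_k\sigma_k$ and $T=\sum_k\tau_k$ are finite. Summing (2) over $k$ gives $S-1=\varepsilon T+2\varepsilon S$ and $T-1=\varepsilon(S-1)+2\varepsilon T$. Eliminating $T$, we obtain $\big((1-2\varepsilon)^2-\varepsilon^2\big)S=1-\varepsilon-\varepsilon^2$, which is (c). ∎

### 4.2 A Matching Construction in Three Dimensions

We specify an agent $v\in\mathbb R^3$ by the non-zero linear form $y\mapsto\langle v,y\rangle$. Then $g_C(y)$ counts the forms in $C$ that are positive at $y$.

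In our construction, the directions that unite a coalition pass close to a point of the parabola $y_2=y_1^2$ in the plane $y_3=1$. Each such point lies above the tangents at all the others. We use this to ensure that a direction that unites one coalition attracts few agents from the rest.

Fix $R\ge1$ and let $L=5R$. For each integer $k$, define the linear forms
$$\xi_k=y_1-Lk\,y_3,\qquad\eta_k=y_2-2Lk\,y_1+L^2k^2y_3,\qquad\zeta=y_3.$$
For each $k$, the triple $(\xi_k,\eta_k,\zeta)$ is a coordinate system on $\mathbb R^3$. Let
$$K_k=\{y:\ |\xi_k|<R\zeta\text{ and }|\eta_k|<R\zeta\}.$$

**Lemma 4.** *If $y\in K_k$ and $j\ne k$, then $\zeta>0$ and $\eta_j>R|\xi_j|+R\zeta$ at $y$.*

*Proof.* Clearly $\zeta>0$, so we may rescale to $\zeta=1$. Let $\omega=L(k-j)$. Then $|\omega|\ge5R$, $\xi_j=\xi_k+\omega$ and $\eta_j=\eta_k+2\omega\xi_k+\omega^2$. Hence
$$\eta_j-R|\xi_j|-R>\omega^2-3R|\omega|-R^2-2R\ge10R^2-R^2-2R>0.\qquad∎$$

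**Lemma 5.** *Let $\varepsilon\in(0,1/3)$ be rational and let $N\ge1$. There is an $(\alpha,2)$-terminal structure in $\mathbb R^3$ with $m^*/c_1\ge\alpha(\sigma_1+\dots+\sigma_N)$.*

*Proof.* Take $R=2$, so that $L=10$. We give agents rational multiplicities. Multiplying these by a common denominator affects neither (1) nor $m^*/c_1$.

Let $b_k=\varepsilon\sigma_k$ for all $k\geq 1$, and let
$$a_1=\frac{1-\varepsilon}2,\qquad e_1=\varepsilon,\qquad t_1=0,$$
$$a_k=\varepsilon\tau_{k-1},\qquad e_k=\varepsilon\sigma_{k-1},\qquad t_k=e_k-a_k\qquad(k\ge2).$$
By Lemma 3(a), $t_k\ge0$. For all $k\ge1$ we have
$$b_k\le\min\{a_k,e_k\},\tag{3}$$
$$2b_k\le a_k+\varepsilon\tau_k.\tag{4}$$
For $k=1$ both inequalities follow from $\varepsilon<1/3$. For $k\ge2$ they follow from parts (a) and (b) of Lemma 3, respectively.

For each $k=1,\dots,N$ we create a *block* of two coalitions $A_k$ and $B_k$.

| Form in $A_k$ | Multiplicity | Form in $B_k$ | Multiplicity |
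|---|---|---|---|
| $\xi_k+\eta_k$ | $a_k$ | $-\xi_k-\eta_k$ | $a_k$ |
| $\xi_k-\eta_k$ | $a_k$ | $-\xi_k+\eta_k$ | $a_k$ |
| $\zeta-\eta_k-2\xi_k$ | $e_k$ | $\zeta-\eta_k+2\xi_k$ | $b_k$ |
| $\xi_{k-1}$ | $t_k$ | | |

All forms of $A_k$ are positive at $(\xi_k,\eta_k,\zeta)=(1,0,3)$, because $\xi_{k-1}=\xi_k+10\zeta$. All forms of $B_k$ are positive at $(-1,0,3)$. By Lemma 1(b), each of these sets can indeed form a coalition.

Using (2) for $k\ge2$, and direct calculation for $k=1$, we get $|A_k|=\sigma_k$ and $|B_k|=\tau_k$. So the list $A_1,B_1,A_2,B_2,\dots$ is in non-increasing order of size, and $c_1=1$.

At $y=(1,0,0)$ we have $\xi_k=1$, $\eta_k=-20k$ and $\zeta=0$ for all $k$. Every form in block $k$ is then positive, except for $\xi_k+\eta_k$ and $-\xi_k+\eta_k$. The block thus contributes $2a_k+e_k+t_k+b_k=\alpha\sigma_k$ to $g_V(y)$. This proves the bound on $m^*$.

It remains to verify (1). Call the first three forms of a coalition its *main forms*. By (3), each main form in block $k$ has multiplicity at least $b_k$. The *cell* of a coalition is the set of directions at which all of its main forms are positive.

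In the cell of $A_k$ we have $|\eta_k|<\xi_k<\zeta$, and in the cell of $B_k$ we have $|\eta_k|<-\xi_k<\zeta$. Both cells therefore lie in $K_k$. Lemma 4 now gives the following fact.

> $(\ast)$ If $y$ lies in a cell of block $k$ and $j\ne k$, then the only main forms of block $j$ that are positive at $y$ are $\xi_j+\eta_j$ (in $A_j$) and $-\xi_j+\eta_j$ (in $B_j$).

Fix $y$, and let $C$ precede $C'$ in our list. We must show that $g_C(y)+g_{C'}(y)\le(1+\varepsilon)|C|$.

Suppose first that $C=A_k$ and $C'=B_k$. The first two forms of $B_k$ are the negatives of the first two forms of $A_k$. Hence the sum is at most $|A_k|+b_k=(1+\varepsilon)\sigma_k$.

From now on, let $C$ be in block $k$ and $C'$ in block $j>k$. Note that $|C|\ge\tau_k$.

*Case 1: $y$ is in the cell of $C$.* It suffices to show that $g_{C'}(y)\le\varepsilon|C|$. If $C'=B_j$, then $(\ast)$ gives $g_{C'}(y)=a_j=\varepsilon\tau_{j-1}\le\varepsilon\tau_k$.

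If $C'=A_j$, then $(\ast)$ gives $g_{C'}(y)\le a_j+t_j=\varepsilon\sigma_{j-1}$. This is at most $\varepsilon|C|$, except possibly when $C=B_k$ and $j=k+1$. In that case $\xi_k<0$, so the fourth form of $A_{k+1}$ is negative and $g_{C'}(y)=a_{k+1}=\varepsilon\tau_k$.

*Case 2: $y$ is in the cell of $C'$.* By $(\ast)$, two main forms of $C$ are not positive, so $g_C(y)\le|C|-2b_k$. Also, $g_{C'}(y)\le\sigma_{k+1}=\varepsilon\tau_k+2b_k$. The sum is at most $|C|+\varepsilon\tau_k$, as required.

*Case 3: $y$ is in neither cell.* Each of the two coalitions has a main form that is not positive. Hence $g_C(y)\le|C|-b_k$. Since $e_j\ge a_j\geq b_j$ for $j\ge2$, we also have
$$g_{C'}(y)\le\begin{cases}\sigma_j-a_j=2\varepsilon\sigma_{j-1}&\text{if }C'=A_j,\\ \tau_j-b_j=2\varepsilon\tau_{j-1}&\text{if }C'=B_j.\end{cases}$$
In particular $g_{C'}(y)\le2b_k$, and if $C'\ne A_{k+1}$ then $g_{C'}(y)\le2\varepsilon\tau_k$. There are four possibilities.

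- If $C=A_k$, the sum is at most $\sigma_k-b_k+2b_k=(1+\varepsilon)\sigma_k$.
- If $C=B_k$ and $C'\ne A_{k+1}$, the sum is at most $\tau_k-\varepsilon\sigma_k+2\varepsilon\tau_k\le(1+\varepsilon)\tau_k$.
- If $C=B_k$, $C'=A_{k+1}$ and $\xi_k\le0$, the fourth form of $C'$ is not positive either. So $g_{C'}(y)\le2b_k-t_{k+1}=b_k+\varepsilon\tau_k$, and the sum is at most $(1+\varepsilon)\tau_k$.
- If $C=B_k$, $C'=A_{k+1}$ and $\xi_k>0$, one of the first two forms of $B_k$ is negative, as they add up to $-2\xi_k$. The sum is then at most $\tau_k-a_k+2b_k$, which is at most $(1+\varepsilon)\tau_k$ by (4).

Thus (1) holds, and the structure is terminal. ∎

We can now determine the price of inertia.

**Theorem 1.** *For every $d\ge3$,*
$$\mathrm{PoI}_d(\alpha,2)=\begin{cases}\dfrac{\alpha(1+\alpha-\alpha^2)}{(2-\alpha)(4-3\alpha)}&\text{if }1\le\alpha<4/3,\\[2mm] \infty&\text{if }\alpha\ge4/3.\end{cases}$$
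*For $d\le2$ the same expression is an upper bound.*

*Proof.* Let $\alpha<4/3$. By Lemma 3(c), the stated fraction equals $\alpha\sum_k\sigma_k$.

Consider a terminal structure in any dimension. Lemma 2 and induction give $c_i\le\gamma_ic_1$ for all $i$. Applying (1) to the pairs $\{2k-1,2k\}$, we obtain for every $y$
$$g_V(y)\le\alpha\sum_kc_{2k-1}\le\alpha c_1\sum_k\sigma_k.$$
By Lemma 1(c), this is the upper bound.

The lower bound is trivial for $\alpha=1$. For rational $\alpha\in(1,4/3)$ it follows from Lemma 5 by letting $N\to\infty$. It extends to irrational $\alpha$ because the price is non-decreasing in $\alpha$ and the fraction is continuous. Finally, the fraction tends to infinity as $\alpha\uparrow4/3$, so the price is infinite for $\alpha\ge4/3$. ∎

The next two remarks show that the theorem survives natural changes to the model.

**Remark 1.** For $\alpha<3/2$, the price is unchanged if deliberation must start from singletons. Indeed, a coalition of size $s\ge2$ can be formed by merging parts of sizes $\lceil s/2\rceil$ and $\lfloor s/2\rfloor$, and $s\ge\frac32\lceil s/2\rceil$. By induction, every structure can be reached from singletons.

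**Remark 2.** One may object that a coalition should always welcome an agent who accepts its current proposal. Suppose that we also allow, with no inertia, the *single-agent transitions* of Elkind et al. (2020), in which an agent joins a weakly larger coalition whose proposal she approves. Theorem 1 remains true.

The upper bound persists because there are fewer terminal structures. For the lower bound, let $1\le\alpha'<\alpha$, and take an $(\alpha',2)$-terminal structure with $m$ coalitions. Replace each agent by $M$ copies, and add to $C_i$ a further $m-i$ copies of one of its members. The sizes are now strictly decreasing. For large $M$, condition (1) holds for $\alpha$, and $m^*/c_1$ is arbitrarily close to its old value.

Next, multiply the agents and the proposal of $C_i$ by $\delta^i$. This preserves each $g_i$ and preserves approval within each coalition. Approval of $p$ by $v$ requires $\|p\|<2\|v\|$, so for small $\delta>0$ no agent approves the proposal of a larger coalition. Hence no single-agent transition is available. Letting $\alpha'\uparrow\alpha$ gives the claim.

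## 5 The Length of Deliberation

We now turn to the benefit of inertia. For $1<\alpha<2$, let
$$\varphi_\alpha(q)=\alpha^q+2\Big(1-\frac\alpha2\Big)^q-2.$$
This is the change in the sum of $q$-th powers of sizes when two coalitions of unit size form one of size $\alpha$ and leave equal parts behind.

The function $\varphi_\alpha$ is strictly convex, vanishes at $q=1$, and tends to infinity with $q$. Let $q(\alpha)\ge1$ be its largest root. Then $\varphi_\alpha(q)>0$ for $q>q(\alpha)$, and $\varphi_\alpha(q)<0$ for $1<q<q(\alpha)$. Both of our bounds use the potential $\Phi_q=\sum_ic_i^q$.

**Lemma 6.** *Let $1<\alpha<2$ and $q>q(\alpha)$. In every deliberation space, a sequence of $(\alpha,2)$-compromises has length at most $n^q/\varphi_\alpha(q)$.*

*Proof.* Suppose that coalitions of sizes $a\ge b$ form one of size $c$, where $\alpha a<c\le a+b$. The two parts left behind have total size $a+b-c$. By convexity, $\Phi_q$ increases by at least
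$$F(b,c)=c^q+2\Big(\frac{a+b-c}2\Big)^q-a^q-b^q.$$
For $b\ge c-a$ we have $0\le(a+b-c)/2\le b$, so $F$ is non-increasing in $b$. Hence
$$F(b,c)\ge F(a,c)=c^q+2(a-c/2)^q-2a^q.$$
The right-hand side is non-decreasing in $c$ on $[a,2a]$. It is therefore at least $F(a,\alpha a)=a^q\varphi_\alpha(q)\ge\varphi_\alpha(q)$. The claim follows because $0\le\Phi_q\le n^q$. ∎

For the lower bound we follow the strategy of Elkind et al. (2022, Lemma 13). They assume that every set of agents is the set of approvers of some proposal, which forces the dimension to grow with $n$. We only need to take roughly the same fraction from each of two coalitions. In $\mathbb R^3$ this can be done by sliding an arc around a circle, as in the two-measure case of the theorem of Stromquist and Woodall (1985).

**Lemma 7.** *Fix $1<\alpha<2$ and $1<q<q(\alpha)$. For every $n$, there is a Euclidean deliberation space in $\mathbb R^3$ with $n$ agents that admits a sequence of $\Omega(n^q)$ $(\alpha,2)$-compromises starting from singletons.*

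*Proof.* For $\varepsilon\le x\le1$, let
$$G(x)=\alpha^q+\Big(1-\frac\alpha{1+x}\Big)^q(1+x^q)-1-x^q.$$
Since $G(1)=\varphi_\alpha(q)<0$, there are $\kappa\in(\varepsilon,1)$ and $\mu>0$ such that $G\le-\mu$ on $[\kappa,1]$.

Place the agents at distinct points of the circle $\{(\cos\theta,\sin\theta,1)\}$. As long as there are two coalitions $A$ and $B$ with sizes $a\ge b\ge\kappa a$, perform the following transition.

Let $c=\lfloor\alpha a\rfloor+1$ and $s=a+b-c$. We have $s\ge0$ because $a+b>\alpha a$. Consider the $a+b$ windows of $s$ consecutive agents in the cyclic order of $A\cup B$. The number of members of $A$ in a window has average $sa/(a+b)$, and it changes by at most one when the window is shifted. So for some window $W$ this number is within $1$ of the average.

If $W\ne\emptyset$, a line in the plane of the circle strictly separates $W$ from $(A\cup B)\setminus W$. This line and the origin span a plane. Let $y$ be its normal, pointing away from $W$. If $W=\emptyset$, let $y=(0,0,1)$. By Lemma 1(a), there is a proposal whose approvers in $A\cup B$ are exactly the $c$ agents outside $W$. These agents form the new coalition.

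The new coalition and the two parts left behind have sizes within $2$ of
$$\alpha a,\qquad a\Big(1-\frac{\alpha a}{a+b}\Big),\qquad b\Big(1-\frac{\alpha a}{a+b}\Big).$$
Hence $\Phi_q$ changes by $a^qG(b/a)+O(a^{q-1})$, where the implied constant depends only on $q$. This is negative when $a$ exceeds some constant $a_0=a_0(\alpha,q)$. When $a\le a_0$, the change is at most $(2a_0)^q$.

When the process stops, we have $c_{i+1}\le\kappa c_i$ for all $i$, and so $c_1\ge(1-\kappa)n$. The potential has thus grown from $n$ to at least $(1-\kappa)^qn^q$, by at most $(2a_0)^q$ per transition. ∎

**Theorem 2.** *Fix $1<\alpha<2$. In every deliberation space with $n$ agents, a deliberation consisting of $(\alpha,2)$-compromises has length at most $n^{q(\alpha)+o(1)}$. For every $d\ge3$, there are such deliberations of length $n^{q(\alpha)-o(1)}$ in $d$-dimensional Euclidean deliberation spaces.*

*Proof.* The upper bound follows from Lemma 6 by letting $q\downarrow q(\alpha)$. If $q(\alpha)>1$, the lower bound follows from Lemma 7 by letting $q\uparrow q(\alpha)$. If $q(\alpha)=1$, merging co-located singletons in pairs already takes $\lfloor n/2\rfloor$ transitions. ∎

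Theorems 1 and 2 together describe how speed trades off against quality.

**Corollary 1.** *Let $d\ge3$ and $1<\alpha<2$. Then $\mathrm{PoI}_d(\alpha,2)$ is finite if and only if $q(\alpha)>2$. As $\varepsilon\to0$,*
$$\mathrm{PoI}_d(1+\varepsilon,2)=1+4\varepsilon+O(\varepsilon^2),\qquad q(1+\varepsilon)=\frac{\ln2+o(1)}\varepsilon.$$

*Proof.* We have $\varphi_\alpha(2)=\alpha(3\alpha-4)/2$, so $q(\alpha)>2$ exactly when $\alpha<4/3$. The first claim and the expansion of the price now follow from Theorem 1.

For each fixed $q>1$, we have $\varphi_\alpha(q)\to2^{1-q}-1<0$ as $\alpha\to1$. Hence $q(\alpha)\to\infty$. The equation $\varphi_\alpha(q(\alpha))=0$ then gives $\alpha^{q(\alpha)}\to2$, which is the last claim. ∎

## 6 Multi-Party Compromises

Without inertia, two-way compromises already succeed in Euclidean spaces, so neither the number of parties nor the dimension affects the quality of the outcome. With inertia, both do. Define the *critical inertia*
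$$\alpha^*(d,\ell)=\begin{cases}\ell&\text{if }d=1,\\ (\ell+1)/2&\text{if }d=2,\\ \ell^2/(2\ell-1)&\text{if }d\ge3.\end{cases}$$
For $\ell=2$ these values are $2$, $3/2$ and $4/3$. Below we fix $d\geq 1$ and $\ell\geq 2$, and write $\alpha^*$ for $\alpha^*(d,\ell)$.

**Lemma 8.** *Let $1\le\alpha<\alpha^*$. Every $(\alpha,\ell)$-terminal structure in a $d$-dimensional Euclidean deliberation space satisfies $c_{i+2\ell}\le(\alpha/\alpha^*)\,c_i$ for all $i$.*

*Proof.* We may assume that $c_{i+2\ell}>0$. For each of the $2\ell+1$ indices $j=i,\dots,i+2\ell$, choose $u_j$ with $g_j(u_j)=c_j$.

If $d=1$, at least $\ell$ of the $u_j$ have the same sign. Applying (1) to $\ell$ of these coalitions gives $\ell c_{i+2\ell}\le\alpha c_i$.

If $d=2$, we can choose $\ell+1$ indices whose vectors have polar angles all in $[0,\pi)$ or all in $[\pi,2\pi)$. Order them by angle. Let $j'$ and $j''$ be the first and the last, and let $J$ consist of the other $\ell-1$. For $j\in J$, the vector $u_j$ is a non-negative combination of $u_{j'}$ and $u_{j''}$. Every member of $C_j$ therefore has positive inner product with one of these two vectors. So for one of them, say $u_{j'}$, we have $\sum_{j\in J}g_j(u_{j'})\ge\frac12\sum_{j\in J}c_j$. Applying (1) to $u_{j'}$ and $J\cup\{j'\}$ gives $\big(1+\frac{\ell-1}2\big)c_{i+2\ell}\le\alpha c_i$.

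If $d\ge3$, let $\beta=\alpha/\alpha^*<1$. Lemma 2 gives
$$\ell c_{i+\ell}\le\Big(\alpha+\frac{\ell(\alpha-1)}{\ell-1}\Big)c_i=\frac{\beta\ell^2-\ell}{\ell-1}\,c_i\le\beta\ell c_i,$$
and $c_{i+2\ell}\le c_{i+\ell}$. ∎

At the critical value, in contrast, arbitrarily many coalitions of equal size can coexist. We prove this in Appendix A.

**Lemma 9.** *For every $N$ there are sets $S_1,\dots,S_N$ of agents in $\mathbb R^d$, all of the same size $s\geq 1$, such that the members of each set approve a common proposal, and*
$$\sum_{k\in J}g_{S_k}(y)\le\alpha^*s\qquad\text{for all }y\in\mathbb R^d\text{ and all }J\text{ with }|J|\le\ell.$$

**Theorem 3.** *Let $d\ge1$ and $\ell\ge2$. Then $\mathrm{PoI}_d(\alpha,\ell)$ is finite if and only if $\alpha<\alpha^*$. Moreover, for $1\le\alpha<\alpha^*$,*
$$\frac{\alpha^*-1}{2(\alpha^*-\alpha)}\le\mathrm{PoI}_d(\alpha,\ell)\le\frac{2\ell\alpha^*}{\alpha^*-\alpha}.$$

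*Proof.* Let $\alpha<\alpha^*$. By Lemma 8, every terminal structure satisfies $m^*\le n\le2\ell c_1/(1-\alpha/\alpha^*)$. This is the upper bound.

The lower bound is trivial for $\alpha=1$. For $\alpha>1$, choose a rational $\lambda$ with $0<\lambda\le(\alpha-1)/(\alpha^*-1)$, and take the sets of Lemma 9. Let $C_k$ consist of $M\lambda^{k-1}$ copies of $S_k$, where $M$ is chosen to make these numbers integers. If $|J|\le\ell$ and $i=\min J$, then
$$\sum_{k\in J}g_k(y)\le M\lambda^{i-1}\Big((1-\lambda)g_{S_i}(y)+\lambda\sum_{k\in J}g_{S_k}(y)\Big)\le(1-\lambda+\lambda\alpha^*)\,c_i\le\alpha c_i.$$
So the structure is terminal. By Lemma 1(c),
$$\frac{m^*}{c_1}\ge\frac{1+\lambda+\dots+\lambda^{N-1}}2.$$
Letting $N\to\infty$ and then $\lambda\to(\alpha-1)/(\alpha^*-1)$ gives the lower bound. This bound diverges as $\alpha\uparrow\alpha^*$, so the price is infinite for $\alpha\ge\alpha^*$. ∎

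In particular, since $\ell^2/(2\ell-1)>\ell/2$, compromises among $\lceil2\alpha\rceil$ coalitions guarantee a fraction of the maximum approval that depends on neither $n$ nor $d$.

## 7 Conclusions and Future Work

The success of compromise in Euclidean spaces is robust to moderate inertia. If agents ignore relative gains of at most $\varepsilon$, for a small fixed $\varepsilon>0$, then two-way deliberation ends after polynomially many steps and loses at most about a $4\varepsilon$ fraction of the maximum approval. In three or more dimensions, no constant fraction is guaranteed once agents ignore gains of one third.

Several questions remain open. In the plane, and for $\ell\ge3$, we have located the critical inertia and the order of growth of the price near it, but not the exact price. We do not know whether the exponent $q(\alpha)$ is attained in one or two dimensions. Also, our bounds count transitions and say nothing about the cost of finding one. For $\alpha=1$ and unbounded dimension, that problem is NP-hard (Elkind et al., 2022). Finally, the structures in Lemma 5 are carefully arranged, and it would be useful to know the price of inertia for random electorates and randomly chosen transitions.

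## Appendix A: Proofs for Section 6

*Proof of Lemma 9.* As in Section 4.2, we describe agents by linear forms.

For $d=1$, let each $S_k$ consist of one agent at the point $1$. The sum is at most $\ell=\alpha^*s$.

For $d=2$, let $S_k$ consist of the forms $y_1-ky_2$ and $(k+1)y_2-y_1$. Both are positive if and only if $y_2>0$ and $k<y_1/y_2<k+1$. For each $k$ there is such a $y$, and for each $y$ there is at most one such $k$. Hence the sum is at most $\ell+1=\alpha^*s$.

For $d\ge3$ it suffices to work in $\mathbb R^3$. We use the coordinates of Section 4.2 with $R=4\ell$. Let $s=2\ell-1$, and let $S_k$ consist of the forms
$$f_{k,i}=\zeta+(-1)^i(\eta_k-i\xi_k),\qquad i=1,\dots,2\ell-1.$$
They are all positive at $(\xi_k,\eta_k,\zeta)=(0,0,1)$. Without the term $\zeta$, this is the planar case of the alternating configuration of Gale (1956).

We begin with an observation: if $\psi_1,\dots,\psi_{2\ell-1}$ is a monotone sequence, then $(-1)^i\psi_i>0$ for at most $\ell$ indices $i$. Indeed, there is an $m\in\{0,\dots,2\ell-1\}$ such that the counted indices of one parity are at most $m$, and those of the other parity exceed $m$. Their number is thus at most
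$$\lfloor m/2\rfloor+\ell-\lceil m/2\rceil\qquad\text{or}\qquad\lceil m/2\rceil+\ell-1-\lfloor m/2\rfloor,$$
and both quantities are at most $\ell$.

**Claim 1.** *If $g_{S_k}(y)>\ell$, then $y\in K_k$.*

If $\zeta\le0$, then $f_{k,i}>0$ implies $(-1)^i(\eta_k-i\xi_k)>0$. The observation, applied to $\psi_i=\eta_k-i\xi_k$, would give $g_{S_k}(y)\le\ell$. Hence $\zeta>0$.

Now write $f_{k,i}=(-1)^i\psi_i$ with $\psi_i=\eta_k-i\xi_k+(-1)^i\zeta$. The consecutive differences of this sequence are $-\xi_k\pm2\zeta$, so it is monotone if $|\xi_k|\ge2\zeta$. By the observation, we must have $|\xi_k|<2\zeta$.

Finally, since more than $\ell$ forms are positive, they include one with an even index $i$ and one with an odd index $i'$. This means that $i\xi_k-\zeta<\eta_k<i'\xi_k+\zeta$. Hence $|\eta_k|<(4\ell-1)\zeta$, and $y\in K_k$.

**Claim 2.** *If $y\in K_k$ and $j\ne k$, then $g_{S_j}(y)\le\ell-1$.*

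By Lemma 4, $f_{j,i}=\zeta-\eta_j+i\xi_j<0$ for each of the $\ell$ odd indices $i$. This leaves at most $\ell-1$ positive forms.

Now let $|J|\le\ell$. If $y\notin K_k$ for all $k\in J$, Claim 1 bounds the sum by $\ell^2$. Otherwise, Claim 2 bounds it by $(2\ell-1)+(\ell-1)^2=\ell^2$. As $\ell^2=\alpha^*s$, the proof is complete. ∎
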